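# Sharp iteration bounds for an outer space branch-and-bound algorithm on linear multiplicative problems with negative exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Gao minimize a product of $p$ real powers of affine functions over a polytope by branching on the factors, after replacing each factor with a negative exponent by its reciprocal. Their analysis gives $O((\kappa/\epsilon)^p)$ iterations, where $\epsilon$ is the tolerance and $\kappa\ge2$ bounds the ratio of the largest to the smallest endpoint of the initial rectangle. We determine the true worst case of this algorithm, with incumbents evaluated at feasible points. Let $\nu$ be the number of positive exponents, reduced by one if the sum of all exponents is positive. For $p\ge2$ fixed exponents, at least one of them negative, and small $\epsilon$, the worst case has order $\kappa^{p-1}\epsilon^{-\nu/2}$ if $\nu\ge1$ and $\kappa^{p-1}\ln(1/\epsilon)$ if $\nu=0$. Thus branching on the reciprocal factors costs no power of $1/\epsilon$. For fixed $\kappa$, the same order in $\epsilon$ holds when all exponents are positive, and no other rectangular branching rule with the same secant bounds improves it. The worst-case problems have $O(\ln^2(1/\epsilon))$ variables and constraints.

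**Keywords:** global optimization; linear multiplicative problem; branch and bound; worst-case complexity; cluster problem

**Mathematics Subject Classification:** 90C26, 90C57, 90C60

## 1. Introduction

This paper concerns the linear multiplicative problem

$$(\mathrm{LMP}):\quad \min\ f(y)=\prod_{i=1}^p(c_i^Ty+d_i)^{\alpha_i}\quad\text{s.t.}\quad y\in\mathcal Y,$$

where $p\ge2$, the exponents are nonzero real numbers, and every factor is positive on the nonempty polytope $\mathcal Y$. Let $I^+$ and $I^-$ be the index sets of the positive and negative exponents, with sizes $p_+$ and $p_-$. Put

$$\sigma=\sum_{i=1}^p\alpha_i,\qquad \sigma_+=\max\{\sigma,0\},\qquad \nu=\begin{cases}p_+-1,&\sigma>0,\\ p_+,&\sigma\le0.\end{cases}$$

LMP is NP-hard [2] and is commonly solved by rectangular branch and bound [1,3–5]. The algorithm of Huang and Gao [1] makes all exponents positive by passing to reciprocals. It then combines a linear relaxation, longest-edge bisection in all $p$ coordinates, and a compression step. Theorem 6 of [1] bounds its iterations by counting the cells of a uniform subdivision. For fixed exponents this gives $O((\kappa/\epsilon)^p)$, where $\kappa$ bounds the ratio of the largest to the smallest endpoint of the initial rectangle.

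Two ways of lowering such a count are known. The first is to subdivide only in the nonconvex directions, as Vavasis [6] did for indefinite quadratic programs. For LMP, Zhang [7] branches on simplices of dimension $p_+$ and solves nonlinear convex subproblems. The second is to count only the rectangles near the optimal set. This is the subject of work on the cluster problem [8,9], which treats a fixed problem under growth assumptions at its minimizers. The first approach changes the algorithm, and the second does not give a bound that is uniform over feasible sets.

We show that convexity of the feasible set already confines the near-optimal points to a thin neighborhood of a $\nu$-dimensional set. Compared with [1], this leads to the following results. The lower bounds require $\epsilon$ to be sufficiently small.

(1) For fixed exponents, the algorithm stops after $O(\kappa^{p-1}\epsilon^{-\nu/2})$ iterations, with $\ln(1/\epsilon)$ in place of the power of $\epsilon$ when $\nu=0$. This holds for every polytope, without a nondegeneracy assumption (Theorem 1).

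(2) The order in $\epsilon$ is optimal for every rectangular branching rule that uses the same secant bounds. When the $|\alpha_i|$ lie in a fixed compact subinterval of $(0,\infty)$, the lower bound also contains a factor $(5/4)^{p_-}$ (Theorem 2).

(3) If $p_-\ge1$, the factor $\kappa^{p-1}$ is attained together with the order in $\epsilon$, in spite of compression (Theorem 3).

(4) The constants can be taken uniformly in $\sigma$, so the bounds also describe the transition at $\sigma=0$ (Corollary 1).

To our knowledge, matching bounds of this kind have not been published for outer space algorithms with exponents of both signs. Two ideas have precedents elsewhere. Bounding the dimension of a set through an inequality between pairs of its points goes back to Minty [10], and Pass [11] obtained bounds in terms of a signature in optimal transport. Counting evaluations by integrating a negative power of the optimality gap appears in Lipschitz optimization [12,13].

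Section 2 recalls the algorithm and estimates its relaxation error. Section 3 proves the upper bound. Section 4 constructs the worst-case problems, and Section 5 concludes.

## 2. The algorithm and its linear relaxation problem

Let $\zeta_i=|\alpha_i|$, and fix $M\ge1$ with $1/M\le\zeta_i\le M$ for all $i$. For $y\in\mathcal Y$ write

$$z_i=c_i^Ty+d_i,\qquad x_i=\ln z_i,\qquad t_i(y)=\begin{cases}z_i,&i\in I^+,\\ 1/z_i,&i\in I^-.\end{cases}$$

The logarithm of the objective is

$$F=\sum_{i=1}^p\alpha_ix_i=\sum_{i=1}^p\zeta_i\ln t_i(y).$$

We regard $F$ as a function of $y$, $z$ or $x$ as convenient, and denote its minimum by $v$. As in the stopping rule of [1], the tolerance $\epsilon$ refers to $F$.

The initial rectangle $\mathcal H^0=\prod_i[\underline t_i^0,\bar t_i^0]$ is the smallest one containing $t(\mathcal Y)$. For $\mathcal H=\prod_i[\underline t_i,\bar t_i]\subseteq\mathcal H^0$, let $\underline{\mathcal L}_{\mathcal H}(t)$ be obtained from $\sum_i\zeta_i\ln t_i$ by replacing each logarithm with its secant on $[\underline t_i,\bar t_i]$. On an interval of length zero the secant is constant. Put

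$$m_i=\sqrt{\underline t_i\bar t_i},\qquad \underline\psi_i(t_i)=\frac{2m_i-t_i}{m_i^2},\qquad \overline\psi_i(t_i)=\frac{\underline t_i+\bar t_i-t_i}{m_i^2}.$$

The relaxation of [1] is

$$(\mathrm{LRP}(\mathcal H)):\quad\begin{cases}\min&\underline{\mathcal L}_{\mathcal H}(t)\\ \text{s.t.}&t_i=z_i,\quad i\in I^+,\\ &\underline\psi_i(t_i)\le z_i\le\overline\psi_i(t_i),\quad i\in I^-,\\ &y\in\mathcal Y,\quad t\in\mathcal H.\end{cases}$$

Its value is $LB(\mathcal H)$, equal to $+\infty$ if it is infeasible. We write $y_{\mathcal H}$ for the $y$-part of the computed solution. Direct calculation gives

$$t_i\underline\psi_i(t_i)=1-\Big(\frac{t_i}{m_i}-1\Big)^2,\qquad t_i\overline\psi_i(t_i)=1+\frac{(\bar t_i-t_i)(t_i-\underline t_i)}{m_i^2}.\tag{2.1}$$

Hence $(y,t(y))$ is feasible for $\mathrm{LRP}(\mathcal H)$ whenever $t(y)\in\mathcal H$.

The algorithm is as follows.

**Step 1.** Solve $\mathrm{LRP}(\mathcal H^0)$, set $UB=F(y_{\mathcal H^0})$, and make $\mathcal H^0$ active.

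**Step 2.** Delete every active rectangle with $LB(\mathcal H)\ge UB-\epsilon$. Stop if none remains. Otherwise remove an active rectangle with smallest lower bound and bisect a longest edge.

**Step 3.** For each half, compute $\Xi=\sum_i\zeta_i\ln\underline t_i$. Discard the half if $\Xi>UB$. Otherwise compress it by replacing every $\bar t_i$ with $\min\{\bar t_i,\hat t_i\}$, where

$$\hat t_i=\underline t_i\exp\big((UB-\Xi)/\zeta_i\big).$$

**Step 4.** Solve the relaxations of the remaining halves and make them active. Replace $UB$ by $\min\{UB,F(y_{\mathcal H})\}$ for each solution found, and return to Step 2.

One point of interpretation is needed. In [1] the incumbents are meant to be feasible, but a solution of the relaxation need not satisfy $t_i=1/z_i$ for $i\in I^-$. We therefore evaluate every incumbent at $y_{\mathcal H}$. In particular, $UB\ge v$ always holds.

**Definition 1.** *The number of iterations of a run is one plus its number of bisections. For $\kappa\ge2$, let $N(\alpha,\kappa,\epsilon)$ be its supremum over all problems with exponent vector $\alpha$ and $\max_i\bar t_i^0\le\kappa\min_i\underline t_i^0$.*

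All our bounds hold however ties are broken. Multiplying a coordinate $t_i$ by a positive constant adds the same constant to $F$, $LB$, $UB$ and $\Xi$. It affects the algorithm only through the choice of a longest edge. Multiplying all coordinates by the same constant has no effect.

**Lemma 1.** *Suppose that $(\bar t_i-\underline t_i)/\underline t_i\le h\le1$ for all $i$ and that $\mathrm{LRP}(\mathcal H)$ is feasible. Then*

$$F(y_{\mathcal H})\le LB(\mathcal H)+\tfrac12Mph^2,\qquad |\ln t_i(y_{\mathcal H})-\ln\underline t_i|\le2h\quad(i=1,\dots,p).$$

*Proof.* Let $(y_{\mathcal H},t)$ be the computed solution. For $i\in I^-$, (2.1) gives $|t_iz_i-1|\le h^2/4$, and hence $|\ln t_i(y_{\mathcal H})-\ln t_i|\le h^2/3$. For $i\in I^+$ this difference is zero. Each secant has error at most $h^2/8$, and $0\le\ln(t_i/\underline t_i)\le h$. Both estimates follow. □

## 3. Complexity analysis

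For $0<\epsilon\le1/4$, define

$$\mu(h)=\frac{h^{1-p_+}}{h+\sqrt{\sigma_+}},\qquad \Psi=\int_{\sqrt\epsilon}^1\mu(h)\,\frac{dh}{h}.$$

The function $\mu$ is nonincreasing, and it is identically $1$ when $p_+=0$. Moreover,

$$\mu(h/b)\le b^{p_+}\mu(h)\quad(b\ge1),\qquad \Psi\ge2^{-p_+}\mu(\sqrt\epsilon)\ln2,\qquad \mu(1)\ge\frac1{2\sqrt{Mp}}.\tag{3.1}$$

The second inequality follows by integrating over $[\sqrt\epsilon,2\sqrt\epsilon]$. In this section $C$ denotes constants that depend only on $M$ and may change from line to line. We use the convention $0^0=1$.

### 3.1. Branching and compression

Compression can make rectangles very thin, so we count their lower corners instead of estimating their volumes.

**Lemma 2.** *(i) Every bisected rectangle satisfies $LB(\mathcal H)\le v$ and $F(y_{\mathcal H})-LB(\mathcal H)>\epsilon$.*

*(ii) Fix $\ell>0$ and consider the bisected rectangles whose longest edge lies in $(\ell/2,\ell]$. Any two distinct lower corners of these rectangles differ by more than $\ell/4$ in some coordinate. At most $p$ of the rectangles share a lower corner.*

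*Proof.* (i) When $\mathcal H$ is selected, $LB(\mathcal H)<UB-\epsilon$ and $UB\le F(y_{\mathcal H})$. This proves the second inequality, and also the first if $UB\le v+\epsilon$.

If $UB>v+\epsilon$, neither deletion nor compression has yet removed the image of an optimal solution. Some active rectangle therefore has lower bound at most $v$, and so does the selected one.

(ii) Every bisection of an ancestor of these rectangles produces intervals longer than $\ell/4$. Compression never moves a lower endpoint. Thus, if $\mathcal H$ is an ancestor of $\mathcal H'$, each lower endpoint either stays fixed or increases by more than $\ell/4$.

If neither is an ancestor of the other, their last common ancestor is cut at some value $t_i=b$, say with $\mathcal H$ below the cut and $\mathcal H'$ above it. The last bisection of coordinate $i$ on the path to $\mathcal H$ produced an interval longer than $\ell/4$ that starts at $\underline t_i$ and ends at or below $b$. Hence $\underline t_i+\ell/4<b\le\underline t_i'$.

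It follows that rectangles with a common lower corner form a chain. They are bisected in different coordinates, because a bisected edge afterwards has length at most $\ell/2$. □

### 3.2. Near-optimal points

Introduce a constant factor by setting $z_0=1$, $x_0=0$ and $\alpha_0=-\sigma$. Then $\sum_{i=0}^p\alpha_i=0$. Let $P$ and $Q$ be the sets of indices in $\{0,\dots,p\}$ with positive and negative exponents, respectively.

**Lemma 3.** *Let $x,\tilde x$ correspond to feasible points with $F\le v+\eta$, and let $u=x-\tilde x$. Then, for every real $s$,*

$$\sum_{i\in Q}|\alpha_i|\ln\cosh\frac{u_i-s}{2}\le\eta+\sum_{i\in P}\alpha_i\ln\cosh\frac{u_i-s}{2}.$$

*Proof.* The factor vector $(z+e^s\tilde z)/(1+e^s)$ is feasible by convexity. Its objective value is

$$\sum_{i=0}^p\alpha_i\ln(z_i+e^s\tilde z_i)=\frac{F(x)+F(\tilde x)}2+\sum_{i=0}^p\alpha_i\ln\cosh\frac{u_i-s}2.$$

The left side is at least $v$, and the first term on the right is at most $v+\eta$. □

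**Lemma 4.** *Let $0<h\le1$. Let $X$ be a set of feasible vectors $x$ with $F\le v+Mph^2$, of diameter at most $5$ in the maximum norm. Then $X$ can be divided into at most $C^p\mu(h)$ parts, each of Euclidean diameter at most $C\sqrt p\,h$.*

*Proof.* On $[-10,10]$, the function $\ln\cosh(w/2)$ lies between two positive multiples of $w^2$. For a difference $u$ of points of $X$ and $|s|\le5$, Lemma 3 therefore gives

$$\sum_{i\in Q}|\alpha_i|(u_i-s)^2\le C\Big(ph^2+\sum_{i\in P}\alpha_i(u_i-s)^2\Big).\tag{3.2}$$

Take $s=0$, so that the index $0$ contributes nothing. If $|u_i|\le2h$ for all $i\in I^+$, then (3.2) gives $\|u\|_2^2\le Cph^2$. It suffices to arrange this condition within each part.

If $\sigma\le0$, a grid of mesh $h$ in the coordinates of $I^+$ does so with at most $(6/h)^{p_+}=6^{p_+}\mu(h)$ parts.

If $\sigma>0$, then $P=I^+$ and $0\in Q$. Fix $l\in I^+$. First divide $X$ by a grid of mesh $h$ in the differences $x_i-x_l$ for $i\in I^+\setminus\{l\}$. This gives at most $(11/h)^{p_+-1}$ parts. Within one part, (3.2) with $s=u_l$ gives $\sigma u_l^2\le Cph^2$. The range of $x_l$ on that part is therefore covered by at most

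$$1+\min\{5/h,\ C\sqrt{p/\sigma}\}\le\frac{C\sqrt p}{h+\sqrt\sigma}$$

intervals of length $h$, where we used $\sigma\le Mp$. After this second division, $|u_i|\le2h$ for every $i\in I^+$. □

### 3.3. The upper bound

**Theorem 1.** *There is a constant $C=C(M)$ such that, for all $p\ge2$, $\kappa\ge2$ and $0<\epsilon\le1/4$,*

$$N(\alpha,\kappa,\epsilon)\le C^p\,p_+^{p_+/2}\,\kappa^{p-1}\,\Psi.$$

*Proof.* After a common scaling, $\mathcal H^0\subseteq[1,\kappa]^p$. By Lemmas 1 and 2(i), a rectangle consisting of one point is never bisected.

For a bisected rectangle, put $k_i=\lfloor\log_2\underline t_i\rfloor$ and $k_*=\min_ik_i$. Let $\ell$ be the power of two for which its longest edge lies in $(\ell/2,\ell]$, and put $h=\ell2^{-k_*}$. Then $(\bar t_i-\underline t_i)/\underline t_i\le h$ for all $i$.

First consider rectangles with $h\ge2$. Here $2\le\ell<2\kappa$, and some coordinate of the lower corner is smaller than $\ell$. By Lemma 2(ii), there are at most $4p^2(6\kappa/\ell)^{p-1}$ such rectangles for each $\ell$. Their total number is at most $C^p\kappa^{p-1}$.

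Now fix $k_1,\dots,k_p$ and $h\le1$. Lemmas 1 and 2(i) give

$$h>\sqrt{\epsilon/(Mp)},\qquad F(y_{\mathcal H})\le v+Mph^2.$$

Since $x_i=\pm\ln t_i(y)$, the vectors $x(y_{\mathcal H})$ have diameter at most $\ln2+4<5$ in the maximum norm. Apply Lemma 4 to them.

By Lemma 1, the logarithms of the lower corners belonging to one part have Euclidean diameter at most $C\sqrt p\,h$. The open cubes of side $\ell/4$ centered at these corners therefore lie in an ellipsoid with semiaxes $C\sqrt p\,h2^{k_i}$. This ellipsoid has volume at most $C^p\prod_i(h2^{k_i})$. By Lemma 2(ii), cubes with distinct centers are disjoint and each center belongs to at most $p$ rectangles. Hence the given $k_1,\dots,k_p$ and $h$ account for at most

$$C^p\mu(h)\prod_{i=1}^p2^{k_i-k_*}$$

bisections.

Choosing the index and the value of the minimum $k_*$ gives

$$\sum_{k_1,\dots,k_p}\ \prod_i2^{k_i-k_*}\le p\sum_{b\ge0}(2\kappa2^{-b})^{p-1}\le2p(2\kappa)^{p-1}.$$

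It remains to sum $\mu(h)$ over the admissible powers of two. Those with $h\ge2\sqrt\epsilon$ contribute at most $\Psi/\ln2$. There are at most $1+\log_2(2\sqrt{Mp})$ others, and each contributes at most $(Mp)^{p_+/2}\mu(\sqrt\epsilon)$. By (3.1), the sum is at most $C^pp^{p_+/2}\Psi$.

Finally, $p^{p_+}\le e^pp_+^{p_+}$. Also $\Psi\ge C^{-p}$ by (3.1), which absorbs the rectangles with $h\ge2$ and the initial iteration. □

## 4. Worst-case problems

### 4.1. Construction

Fix an index $j\in\{1,\dots,p\}$, chosen in $I^-$ if $p_-\ge1$. Let

$$0<\delta\le\frac1{16000M^2},\qquad r=160M^2\delta\le\frac1{100},\qquad h_0=\frac\delta M,\qquad 0<\epsilon\le\Big(\frac{h_0}{10}\Big)^4.$$

Let $\mathcal B$ be the box of factor vectors $z$ whose $t$-coordinates satisfy

$$|\ln t_i|\le r\quad(i\ne j),\qquad -40\delta\le\ln t_j\le2\delta.$$

With $S=\sum_{i\in P}\alpha_i=\sum_{i\in Q}|\alpha_i|\le Mp$, define

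$$G(z)=\prod_{i\in P}z_i^{\alpha_i/S},\qquad R(z)=\frac1S\sum_{i\in Q}|\alpha_i|z_i,\qquad \mathcal K=\{z\in\mathcal B:R(z)\le G(z)\}.$$

The set $\mathcal K$ is convex because $G$ is concave. The inequality of arithmetic and geometric means gives

$$F(z)\ge S\big(\ln G(z)-\ln R(z)\big).\tag{4.1}$$

To replace $\mathcal K$ by a small polytope, we use the following case of [14, Theorem 1.1]. For $0<\tau\le1$ there is a system of $O(\ln(2/\tau))$ linear inequalities, with $O(\ln(2/\tau))$ additional variables, whose projection to $\mathbb R^3$ contains $\{w:\sqrt{w_1^2+w_2^2}\le w_3\}$ and is contained in $\{w:\sqrt{w_1^2+w_2^2}\le(1+\tau)w_3\}$.

**Lemma 5.** *There is an LMP with exponent vector $\alpha$ and $O(p\ln^2(Mp/\epsilon))$ variables and constraints such that $\mathcal K\subseteq z(\mathcal Y)\subseteq\mathcal B$ and $v\ge-\epsilon$. If $p_-\ge1$, then $\underline t_j^0=e^{-40\delta}$.*

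*Proof.* Apply the cited system to $(a-b,2w,a+b)$ with $a,b,w\in[1/2,2]$. It permits $w=\sqrt{ab}$. It implies $4w^2\le4ab+3\tau(a+b)^2$, and hence $w\le e^{3\tau}\sqrt{ab}$.

For a positive integer $L$, choose integers $n_i\ge0$ for $i\in P$, with sum $2^L$ and $|n_i2^{-L}-\alpha_i/S|\le2^{-L}$. Label the leaves of a complete binary tree of depth $L$ with consecutive blocks of $n_i$ copies of $z_i$. A node whose leaves all have the same label receives that label. There are at most $p$ other nodes on each level. Each receives a new variable, tied to its two children by the system above.

The root value $w_*$ can equal $\tilde G=\prod_{i\in P}z_i^{n_i/2^L}$ and cannot exceed $e^{3\tau L}\tilde G$. Also $|\ln\tilde G-\ln G|\le p2^{-L}$ on $\mathcal B$. Impose

$$z\in\mathcal B,\qquad R(z)\le e^{p2^{-L}}w_*.$$

The projection to $z$ contains $\mathcal K$. By (4.1), it satisfies $F\ge-S(2p2^{-L}+3\tau L)$. This is at least $-\epsilon$ for suitable $L$ and $\tau$ with $L+\ln(1/\tau)=O(\ln(Mp/\epsilon))$. Bound all additional variables by a box large enough to contain a lift of each vertex of the projection. This defines $\mathcal Y$, and the factors are the coordinates $z_i$.

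For the last assertion, take any $i\in\{1,\dots,p\}\setminus\{j\}$. Set $t_j=e^{-40\delta}$ and $t_i=e^r$, with all other coordinates equal to $1$. Since

$$\zeta_j(e^{40\delta}-1)\le80M\delta\le\zeta_ir/2\le\zeta_i(1-e^{-r})\le\zeta_ir,$$

this point satisfies $R\le G$, whether $i\in I^+$ or $i\in I^-$. □

We next measure the nearly optimal part of the surface $R=G$. Put $q=p-1$ and $k=\max\{p_--1,0\}$. Write $x'=(x_i)_{1\le i\le p,\,i\ne j}$, and let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$.

**Lemma 6.** *There are a compact set $U\subset\mathbb R^q$ and a continuous function $x_j=x_j(x')$ on $U$ with the following properties. The corresponding factor vectors lie in $\mathcal K$ and satisfy $|x_i|\le2\delta$ for all $i$. The function $E(x')=F(x)+2\epsilon$ satisfies $0<E\le h_0^2$, and*

$$J:=\prod_{i\ne j}\sqrt{\zeta_i}\ \int_UE^{-q/2}\,dx'\ \ge\ c^{p_++1}\,\omega_k\,(0.54)^{-k/2}\,\Psi,$$

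*where $c>0$ depends only on $M$ and $\delta$.*

*Proof.* We use a consequence of Brunn's theorem. If a linear form is bounded in absolute value by $W$ on a convex body symmetric about the origin, then the part where its absolute value is at most $w$ has at least the fraction $\min\{1,w/W\}$ of the volume.

Suppose first that $p_-=0$. Let $U$ be given by $|x_i|\le\delta$ for $i\ne j$ and $|\sum_{i\ne j}\zeta_ix_i|\le\zeta_j\delta$. Determine $x_j$ from $F=0$. Then $E=2\epsilon$ and $\operatorname{vol}U\ge(2\delta)^q/(M^2p)$. Since $\Psi\le\sqrt M\,\epsilon^{-q/2}$, the claims follow.

Now let $p_-\ge1$. Put

$$I'=I^-\setminus\{j\},\qquad s=\ln G=\frac1S\sum_{i\in I^+}\alpha_ix_i,\qquad u_i=x_i-s\quad(i\in I^-).$$

The equation $R=G$ reads

$$\sum_{i\in I^-}\zeta_i(e^{u_i}-1)+\sigma_+(e^{-s}-1)=0.\tag{4.2}$$

With $g(u)=e^u-1-u$, its solutions satisfy

$$F=\sum_{i\in I^-}\zeta_ig(u_i)+\sigma_+g(-s).\tag{4.3}$$

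Let $\vartheta=1/(100M)$. For $0<h\le h_0$, define $U_h$ by

$$|x_i|\le\delta\ \ (i\in I^+),\qquad(\sqrt{\sigma_+}+\sigma_+)|s|\le\vartheta h,\qquad\sum_{i\in I'}\zeta_iu_i^2\le h^2,\qquad\Big|\sum_{i\in I'}\zeta_iu_i\Big|\le\vartheta h.$$

Take $U=U_{h_0}$.

On $U_h$ we have $|s|\le\delta$, and $|u_i|\le\delta$ for $i\in I'$. Recall that $0\le g(u)\le\frac12e^{|u|}u^2$. The terms of (4.2) other than the $j$th have a sum of absolute value at most $\vartheta h+h^2+2\vartheta h\le4\vartheta h$. Thus (4.2) determines $u_j$ continuously, with $|u_j|\le8\vartheta h/\zeta_j\le\delta$. All $|x_i|$ are then at most $2\delta$, so the point lies in $\mathcal K$. By (4.3),

$$0\le F\le\big(\tfrac12e^{0.01}+64M\vartheta^2+\vartheta^2\big)h^2\le0.52h^2.$$

Consequently,

$$E\le0.54h^2\quad\text{on }U_h,\qquad\text{for }10\sqrt\epsilon\le h\le h_0.\tag{4.4}$$

The change from $x'$ to $((x_i)_{i\in I^+},(u_i)_{i\in I'})$ preserves volume. In these coordinates $U_h$ is the product of a cube and an ellipsoid, each cut by a symmetric slab. Since $\sigma_+\le Mp$, the slabs retain at least the fractions

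$$\frac{\vartheta}{\sqrt{Mp}}\cdot\frac h{h+\sqrt{\sigma_+}}\qquad\text{and}\qquad\frac{\vartheta}{\sqrt{Mp}},$$

respectively. Therefore

$$\operatorname{vol}U_h\ge\frac{\vartheta^2}{Mp}(2\delta)^{p_+}\,\omega_k\prod_{i\in I'}\zeta_i^{-1/2}\ h^q\mu(h).\tag{4.5}$$

By (4.4) and the identity $a^{-q}=q\int_a^\infty h^{-q-1}dh$,

$$\int_UE^{-q/2}dx'\ge(0.54)^{-q/2}\,q\int_{10\sqrt\epsilon}^{h_0}h^{-q-1}\operatorname{vol}U_h\,dh.\tag{4.6}$$

Finally, $h_0\ge10\epsilon^{1/4}$. By (3.1) and the monotonicity of $\mu$,

$$\int_{10\sqrt\epsilon}^{h_0}\mu(h)\frac{dh}h\ge10^{-p_+}\int_{\sqrt\epsilon}^{\epsilon^{1/4}}\mu(h)\frac{dh}h\ge\tfrac12\,10^{-p_+}\Psi.$$

Combine this with (4.5) and (4.6), using $q=p_++k$ and $q/p\ge1/2$. □

### 4.2. A lower bound for every rectangular branching rule

**Definition 2.** *An $\epsilon$-certificate is a finite family of rectangles in $\mathcal H^0$ that covers $t(\mathcal Y)$, such that $\underline{\mathcal L}_{\mathcal H}(t(y))\ge v-\epsilon$ whenever $\mathcal H$ belongs to the family, $y\in\mathcal Y$ and $t(y)\in\mathcal H$.*

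This definition allows arbitrary branching points, knowledge of $v$, and exact treatment of the equations $t_i=1/z_i$.

**Theorem 2.** *There are $c,\epsilon_0>0$, depending only on $M$, such that the following holds for all $p\ge2$ and $0<\epsilon\le\epsilon_0$. There is an LMP with exponent vector $\alpha$, endpoint ratio at most $2$, and $O(p\ln^2(Mp/\epsilon))$ variables and constraints, for which both the size of every $\epsilon$-certificate and the number of iterations of the algorithm are at least*

$$c^{p_++1}\,(5/4)^{p_-}\,p_+^{p_+/2}\,\Psi.$$

*Proof.* Take the problem of Lemma 5 with $\delta=1/(16000M^2)$. Its endpoint ratio is at most $e^{2r}<2$.

Consider an edge $[e^a,e^b]$ of a certificate rectangle, with $0<w=b-a\le0.02$. As a function of $\xi=\ln t$, the secant error is

$$\xi-a-w\,\frac{e^{\xi-a}-1}{e^w-1}.$$

It vanishes at both endpoints, and its second derivative is at most $-w/(e^w-1)\le-e^{-w}$. Hence it is at least $0.49(\xi-a)(b-\xi)$.

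Suppose that a point from Lemma 6 lies in the certificate rectangle $\prod_i[e^{a_i},e^{b_i}]$, and put $\xi_i=\ln t_i=\pm x_i$. Since $v-\epsilon\ge-2\epsilon$, the total secant error at this point is at most $E$. Thus

$$E\ge0.49\sum_{i\ne j}\zeta_i(\xi_i-a_i)(b_i-\xi_i)\ge0.49\,q\Big(\prod_{i\ne j}\zeta_i(\xi_i-a_i)(b_i-\xi_i)\Big)^{1/q}.$$

For every $a<b$,

$$\int_a^b\frac{d\xi}{\sqrt{(\xi-a)(b-\xi)}}=\pi.$$

The points covered by one rectangle therefore contribute at most $\pi^q(0.49q)^{-q/2}$ to $J$. They contribute nothing if an edge with $i\ne j$ has length zero. Every certificate consequently has at least

$$(0.49\,q/\pi^2)^{q/2}J$$

members.

If $p_-\ge1$, then $q^{q/2}\ge p_+^{p_+/2}k^{k/2}$. If $p_-=0$, then $q^{q/2}\ge2^{-p}p^{p/2}$. By Stirling's formula, $k^{k/2}\omega_k$ is at least an absolute constant times $(2\pi e)^{k/2}/\sqrt{k+1}$. Lemma 6 now bounds the certificate size from below by

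$$c_1^{p_++1}p_+^{p_+/2}\frac{\beta^k}{\sqrt{k+1}}\,\Psi,\qquad\beta=\sqrt{\frac{0.49}{0.54}\cdot\frac{2e}{\pi}}>1.253,\tag{4.7}$$

with $c_1=c_1(M)>0$.

A run with $N$ iterations gives a certificate with at most $(2p+1)N$ members. Take the leaves of its tree and the at most $2p$ closed slabs removed by compression in each iteration. On a slab, or on a half discarded in Step 3, the secant function is at least its value at the lower corner, which is at least $UB\ge v$. Every other leaf has $LB\ge v-\epsilon$.

Since $2p+1\le3(p_++1)(k+1)$ and $\beta>5/4$, both assertions follow from (4.7) with a smaller constant. □

### 4.3. A lower bound for badly scaled factors

We now scale the factors so that coordinate $j$ is rarely bisected. Compression moves its upper endpoint close to the surface of Lemma 6. However, the tangent $\underline\psi_j$ is inexact at that endpoint, and this keeps the rectangle active.

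**Theorem 3.** *Let $p\ge2$ and $p_-\ge1$. There are $c,\epsilon_0>0$, depending only on $p$ and $M$, such that*

$$N(\alpha,\kappa,\epsilon)\ge c\,\kappa^{p-1}\Psi\qquad(\kappa\ge2,\ 0<\epsilon\le\epsilon_0).$$

*The bound is attained on problems with $O(p\ln^2(Mp/\epsilon))$ variables and constraints.*

*Proof.* For $\kappa<200M^2p$ the claim follows from Theorem 2. Otherwise put $\Lambda=\kappa/2\ge100M^2p$. Take the problem of Lemma 5 with $\delta=1/(20000M^2p)$, and rescale the factors so that $t_i$ is multiplied by $\Lambda$ for every $i\ne j$. The endpoint ratio is at most $\Lambda e^{2r}\le\kappa$.

We describe the run in the unscaled coordinates, all of which lie in $[0.99,1.02]$. In these coordinates, edge $j$ is bisected only when it is at least $\Lambda$ times as long as every other edge. The run is finite by Theorem 1.

Fix $x'\in U$. Let $y^*$ be a feasible point corresponding to it as in Lemma 6, and write

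$$t^*=t(y^*),\qquad T=t_j^*,\qquad F^*=F(y^*),\qquad E=F^*+2\epsilon.$$

For a rectangle, put $D=T-\underline t_j$. Call the rectangle *good* if $t_i^*\in[\underline t_i,\bar t_i]$ for all $i\ne j$, and

$$D\ge\sqrt{20ME},\qquad Te^{-ME}\le\bar t_j\le T+D/3.\tag{4.8}$$

At the root, Lemmas 5 and 6 give

$$37\delta\le D\le43\delta,\qquad0\le\bar t_j-T\le4.1\delta\le D/8.\tag{4.9}$$

Since $E\le\delta^2/M^2$, the root is good.

(i) *Every good active rectangle is eventually bisected.* We have $m_j\le(\underline t_j+\bar t_j)/2\le T-D/3$. Set

$$t^\circ=2m_j-\frac{m_j^2}T=T\Big(1-\Big(1-\frac{m_j}T\Big)^2\Big).$$

Then $\underline\psi_j(t^\circ)=1/T$, and (4.8) gives

$$\underline t_j\le m_j\le t^\circ\le Te^{-D^2/10}\le\bar t_j.$$

Thus $y^*$ is feasible for the relaxation together with the vector obtained from $t^*$ by replacing $T$ with $t^\circ$. It follows that

$$LB\le F^*-\frac{D^2}{10M}\le F^*-2E<-2\epsilon\le v-\epsilon.$$

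Since $UB\ge v$, Step 2 never deletes the rectangle.

(ii) *Step 3 leaves a good rectangle good.* Since $UB\ge v\ge F^*-E$,

$$UB-\Xi\ge-E+\sum_{i=1}^p\zeta_i\ln(t_i^*/\underline t_i).$$

All summands are nonnegative, and the $j$th is at least $D/(2M)>E$. Hence the rectangle is not discarded, $\hat t_i\ge t_i^*$ for $i\ne j$, and $\hat t_j\ge Te^{-ME}$. The value of $D$ is unchanged, so (4.8) persists.

We now follow a path of good rectangles from the root. When an edge $i\ne j$ is bisected, take a half whose $i$th interval contains $t_i^*$. It is good and has the same $D$. When edge $j$ is bisected, stop if $D^2<105ME$, and otherwise take the upper half. We prove by induction along the path that, whenever edge $j$ is bisected,

$$\bar t_j\le T+D/8.\tag{4.10}$$

Given (4.10), the value $D'$ of the upper half satisfies $7D/16\le D'\le D$ and $\bar t_j\le T+2D'/7$. If $D^2\ge105ME$, this half is good, so the path can be continued.

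(iii) *Proof of (4.10).* At the root, use (4.9). Let $\mathcal H$ be a later rectangle of the path whose edge $j$ is bisected, and let $\mathcal H'$ be its parent. Edge $j$ of $\mathcal H$ has length $W$ with $0<W\le4D/3$. Its other edges have length at most $W/\Lambda\le2D/\Lambda$.

None of these other edges was shortened by the compression that produced $\mathcal H$. Otherwise, for such an edge $i$,

$$\zeta_i\ln(\bar t_i/\underline t_i)=UB-\Xi\ge\zeta_j\ln(\bar t_j/\underline t_j),$$

which would give it length at least $W/(2M^2)>W/\Lambda$.

The edges $i\ne j$ of $\mathcal H'$ therefore have length at most $4D/\Lambda$. By induction, its edge $j$ has length at most $\frac43\cdot\frac{16}7D<4D$. Apply Lemma 1 to $\mathcal H'$ with $h=5D$, together with Lemma 2(i). At the time $\mathcal H$ was compressed,

$$UB\le v+13MpD^2\le F^*+13MpD^2.$$

Since $\bar t_j\le\hat t_j$, we obtain

$$\zeta_j\ln(\bar t_j/T)\le UB-F^*+\sum_{i\ne j}\zeta_i\ln(t_i^*/\underline t_i)\le13MpD^2+\frac{3MpD}\Lambda.$$

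Using $D\le43\delta$, this gives

$$\bar t_j-T\le2M^2p\,(13D+3/\Lambda)\,D\le D/8,$$

which proves (4.10).

(iv) *Counting.* By (i), (ii) and finiteness of the run, the path ends at a rectangle whose edge $j$ is bisected and for which $D^2<105ME$. Its projection to the coordinates $i\ne j$ contains the point corresponding to $x'$, and

$$w_{\mathcal H}:=\max_{i\ne j}\ln(\bar t_i/\underline t_i)\le\frac{22\sqrt{ME(x')}}{\Lambda}.$$

For a given bisected rectangle, the points $x'\in U$ with these two properties form a set of volume at most $w_{\mathcal H}^q$. They contribute at most $(22\sqrt M/\Lambda)^q$ to $\int_UE^{-q/2}dx'$. These sets cover $U$, so the number of bisections is at least

$$\Big(\frac{\Lambda}{22\sqrt M}\Big)^q\int_UE^{-q/2}dx'.$$

Lemma 6 and $q=p-1$ complete the proof. □

### 4.4. The exact order

**Corollary 1.** *Let $p\ge2$, $\kappa\ge2$, and let $\epsilon$ be sufficiently small in terms of $p$ and $M$.*

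*(i) If $p_-\ge1$, then $N(\alpha,\kappa,\epsilon)=\Theta(\kappa^{p-1}\Psi)$, with constants depending only on $p$ and $M$. In particular, with constants depending on $\alpha$,*

$$N(\alpha,\kappa,\epsilon)=\begin{cases}\Theta\big(\kappa^{p-1}\epsilon^{-\nu/2}\big),&\nu\ge1,\\ \Theta\big(\kappa^{p-1}\ln(1/\epsilon)\big),&\nu=0.\end{cases}$$

*(ii) If $p_-\ge1$ and $p_+\ge2$, then, with constants depending only on $p$ and $M$,*

$$N(\alpha,\kappa,\epsilon)=\Theta\Big(\frac{\kappa^{p-1}\,\epsilon^{-(p_+-1)/2}}{\sqrt{\epsilon+\sigma_+}}\Big).$$

*(iii) If $p_-=0$, then $N(\alpha,\kappa,\epsilon)=\Theta(\epsilon^{-(p-1)/2})$, with constants depending on $\alpha$ and $\kappa$.*

*Proof.* For fixed $\alpha$, $\mu(h)=\Theta(h^{-\nu})$ on $(0,1]$. Parts (i) and (iii) follow from Theorems 1–3 by integration. If $p_+\ge2$, then $h\mu(h)$ is nonincreasing, so $\Psi\le\mu(\sqrt\epsilon)$. Together with (3.1), this proves (ii). □

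Table 1 illustrates the corollary for four factors. Its second row is the exponent vector of Problem 1 in [1].

**Table 1.** Dependence on the tolerance for fixed $\kappa$.

| $\alpha$ | $\nu$ | Bound in [1] | Exact worst-case order |
|---|---|---|---|
| $(1,1,1,1)$ | 3 | $\epsilon^{-4}$ | $\epsilon^{-3/2}$ |
| $(1,1,-1,-1)$ | 2 | $\epsilon^{-4}$ | $\epsilon^{-1}$ |
| $(2,1,-1,-1)$ | 1 | $\epsilon^{-4}$ | $\epsilon^{-1/2}$ |
| $(4,-1,-1,-1)$ | 0 | $\epsilon^{-4}$ | $\ln(1/\epsilon)$ |

When $\sigma=0$ and $p_+\ge2$, preprocessing improves the order. Divide every factor by one factor $z_l$ with $l\in I^+$, which leaves the objective unchanged. The Charnes–Cooper substitution $y\mapsto(y,1)/z_l$ [15] gives an LMP with $p_+-1$ positive exponents, a negative exponent sum, and endpoint ratio at most $\kappa^3$. For fixed $\kappa$, this lowers the worst-case order by a factor $\epsilon^{-1/2}$.

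## 5. Conclusions

For fixed exponents with at least one negative entry, the estimate $O((\kappa/\epsilon)^p)$ obtained from [1] can be improved to $O(\kappa^{p-1}\epsilon^{-\nu/2})$, or to $O(\kappa^{p-1}\ln(1/\epsilon))$ when $\nu=0$, and no further. The reciprocal factors add nothing to the exponent of $1/\epsilon$. Their worst-case cost lies in the power of $\kappa$ and in a factor exponential in their number. No rectangular branching rule with the same secants avoids that exponential factor.

The worst-case problems depend on $\epsilon$, so a single fixed problem may converge faster. We have not optimized the constants or the thresholds on $\epsilon$. When all exponents are positive, the order in $\epsilon$ is determined here, but the exact dependence on $\kappa$ is not.
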